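# On the Step Sizes of Single-Timescale Actor-Critic: Optimal Sample Complexity Requires a Warm-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the step sizes of the tabular single-timescale actor-critic algorithm should decay at all. Kumar et al. (2024) obtain a sample complexity of $O(\epsilon^{-3})$ with step sizes $k^{-2/3}$, under assumptions on the policies that the algorithm visits. We drop these assumptions and determine the worst-case complexity over a class of MDPs with $m$ actions and arbitrarily small action gaps. The best **non-increasing** schedule needs $\tilde\Theta(\epsilon^{-\max\{2,\,3-4/m\}})$ samples. The lower bound also holds with a constant critic step size, so the exponent $3$ is a real barrier as $m$ grows. An **increasing** schedule removes the barrier: with geometrically growing step sizes, the unmodified algorithm needs $\tilde O(\epsilon^{-2})$ samples, which is optimal among all algorithms up to logarithms.

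## 1 Introduction

In single-timescale actor-critic, each sample updates both a policy and an estimate of its Q-values, with step sizes of the same order. For the tabular softmax version, Kumar et al. (2024) bound the sub-optimality by $O(k^{-1/3})$ using step sizes $k^{-2/3}$. They compare the resulting complexity $O(\epsilon^{-3})$ with the statistical limit $\epsilon^{-2}$. They suggest that a constant critic step size with a diminishing actor step size might close the gap.

The limit $\epsilon^{-2}$ is a worst-case statement about MDPs whose action gaps are as small as $\epsilon$. The constant in the upper bound, however, depends on the smallest probability that the run ever gives to an optimal action. This probability is random, and it depends on the step sizes. Once that dependence is taken into account, what shape should the schedule have?

We show that the schedule should increase. While the actor discards clearly bad actions, it magnifies any accidental difference between the logits of two nearly tied good actions. Early noise is therefore more harmful than late noise. A decaying schedule takes its largest steps when they do the most harm.

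**The paper makes three contributions.**

1. **The exact cost of decay.** With $m$ actions, the best non-increasing schedule has sample complexity $\tilde\Theta(\epsilon^{-p})$, where $p=\max\{2,3-4/m\}$. With a budget of $N$ samples, this is attained by a constant step size of about $N^{1/p-1}$. As $m\to\infty$, the exponents tend to the pair $(3,2/3)$ of Kumar et al. (2024).

2. **Optimality of a warm-up.** Step sizes that grow geometrically from about $1/N$ to about $1/\sqrt N$ give last-iterate error $O(\log N/\sqrt N)$. This beats every non-increasing schedule by a power of $N$ exactly when $m\ge5$.

3. **No assumptions on the iterates.** We prove that each action has probability of order $1/(1+\Delta t)$, where $\Delta$ is its gap and $t$ is the sum of the actor step sizes. This replaces both the exploration assumption and the assumed lower bound on the probability of the optimal action.

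### 1.1 Related works

**Single-timescale actor-critic.** Olshevsky and Gharesifard (2023) and Chen and Zhao (2023) prove rates for stationarity, and Kumar et al. (2024) prove a global rate. Two later works reach $\epsilon^{-2}$ by changing the algorithm. Kumar et al. (2026) add momentum and keep the assumptions on the iterates. Hamza and Chen (2026) use an off-policy critic with a natural gradient or policy iteration actor. Their result allows Markovian samples and does not need our Assumption 3.1. We study the original on-policy algorithm and prove matching lower bounds.

**Softmax policy gradient.** With exact gradients, Agarwal et al. (2021) prove global convergence and Mei et al. (2020) prove an $O(1/k)$ rate. Li et al. (2021) show that its constant can be enormous. Growing step sizes are known to accelerate exact policy gradient methods (Xiao, 2022; Liu et al., 2024). Here they serve to control noise.

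**Gradient bandits.** The closest work is Lattimore (2026a), on a diffusion approximation of REINFORCE for bandits. He shows that a constant learning rate of about $\Delta_{\min}^2$ is sufficient, and that it is necessary when the number of arms is logarithmic in the horizon. Our hard instance is his, as is the observation that noise picks a winner between two nearly tied arms. He expects his lower bound to fail for three arms. Lattimore (2026b) carries the upper bound to discrete time. He also remarks that the argument forcing such a small rate is loose later in the run, which points towards growing rates. For the actor-critic update, we find the exponent for every fixed number of actions, prove the lower bound in discrete time for all non-increasing schedules, and prove that growth attains the optimal rate.

| Work | Algorithm | Assumptions on iterates | Samples |
|---|---|---|---|
| Kumar et al. (2024) | Algorithm 1, steps $k^{-2/3}$ | yes | $O(\epsilon^{-3})$ |
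| Kumar et al. (2026) | with momentum | yes | $O(\epsilon^{-2})$ |
| Hamza and Chen (2026) | off-policy, different actor | no | $\tilde O(\epsilon^{-2})$ |
| **This paper** | Algorithm 1, best non-increasing steps | no | $\tilde\Theta(\epsilon^{-\max\{2,3-4/m\}})$ |
| **This paper** | Algorithm 1, increasing steps | no | $\tilde\Theta(\epsilon^{-2})$ |

*Table 1: Samples needed for an $\epsilon$-optimal policy. The last two rows are worst-case over the class in Assumption 3.1.*

## 2 Preliminaries

Consider an MDP with $S\ge2$ states, $m\ge2$ actions, kernel $P$, discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$ of full support. Rewards lie in $[-1,1]$ and may be random, with mean $R(s,a)$. Put $H=1/(1-\gamma)$.

A policy $\pi$ has value functions $V^\pi,Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$ and return $J^\pi=\mu^\top V^\pi$. Its normalized discounted occupation measure satisfies $d^\pi\ge(1-\gamma)\mu$. Stars denote optimal quantities. The gaps are $\Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,2H]$, and the performance difference identity reads
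$$J^*-J^\pi=H\sum_{s,a}d^\pi(s)\pi(a|s)\Delta(s,a).\tag{1}$$

Policies are softmax: $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. The functions $d^{\pi_\theta}$, $V^{\pi_\theta}$ and $Q^{\pi_\theta}$ are bounded and Lipschitz in $\theta$, uniformly over MDPs of the given size and discount factor.

Norms without a subscript are maximum norms. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $S,m,\gamma,\mu$ and the parameter $K$ below. They may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

## 3 Main

We study the algorithm of Kumar et al. (2024), writing $\alpha_k$ for their $\eta_k/(1-\gamma)$. The step sizes are deterministic and may depend on the budget $N$.

> **Algorithm 1.** Set $\theta_0=0$ and $Q_0=0$. For $k=0,\dots,N-1$, with $\pi_k=\pi_{\theta_k}$:
>
> 1. Draw $s\sim d^{\pi_k}$, $a\sim\pi_k(\cdot|s)$, a reward $r$, a next state $s'$, and $a'\sim\pi_k(\cdot|s')$.
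> 2. Set $\theta_{k+1}(s,a)=\theta_k(s,a)+\alpha_k[Q_k(s,a)-v_k(s)]$, where $v_k(s)=\sum_b\pi_k(b|s)Q_k(s,b)$.
> 3. Set $Q_{k+1}(s,a)=Q_k(s,a)+\beta_k[r+\gamma Q_k(s',a')-Q_k(s,a)]$.
>
> All other coordinates are unchanged.

We always have $\beta_k\le1$, so $\|Q_k\|\le H$. Our only assumption concerns the MDP.

**Assumption 3.1 (The class $\mathcal M_K$).** Every state has an optimal action $a^*(s)$ such that
$$\|P(\cdot|s,a)-P(\cdot|s,a^*(s))\|_1\le K\Delta(s,a)\qquad\text{for all }a.$$

In words, nearly optimal actions have nearly the same transitions. The class $\mathcal M_0$ consists of the MDPs with action-independent transitions, including contextual bandits. Every MDP with a unique optimal policy belongs to some $\mathcal M_K$, and each class contains MDPs with arbitrarily small gaps. We measure a schedule by
$$\mathcal E_N=\sup_{\text{MDP}\in\mathcal M_K}\mathbb E\,[J^*-J^{\pi_N}].$$

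**Theorem 3.2 (Main Result).** Fix $S,m,\gamma,\mu$ and $K\ge0$, and let $p=\max\{2,3-4/m\}$. There is a constant $\kappa_0$ such that the following hold for every $\kappa\ge\kappa_0$ and all large $N$. In (ii) and (iii), $c$ and $C$ may also depend on $\kappa$.

**(i) Non-increasing steps.** If $\alpha_k$ is non-increasing and $\kappa_0\alpha_k\le\beta_k\le1$ for all $k$, then
$$\mathcal E_N\ge cN^{-1/p}.$$

**(ii) Constant steps.** Let $T=c(N/\log^2N)^{1/p}$, $\alpha_k=T/N$ and $\beta_k=\kappa\alpha_k$. Then
$$\mathcal E_N\le C(\log^2N/N)^{1/p}.$$

**(iii) Increasing steps.** Let $T=c\sqrt N/\log N$, $\alpha_0=T^{1/N}-1$, $\alpha_k=\alpha_0(1+\alpha_0)^k$ and $\beta_k=\kappa\alpha_k$. Then
$$\mathcal E_N\le C\log N/\sqrt N.$$
Every algorithm that uses $N$ samples has worst-case error at least $c/\sqrt N$.

Part (i) allows a constant critic step size. So for $m\ge5$, a constant critic step with a small diminishing actor step cannot give complexity $\epsilon^{-2}$ uniformly over MDPs. For these $m$, the hard instance has deterministic rewards and transitions. The damage comes from the algorithm's own sampling.

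A decaying schedule that is not tuned to $N$ does much worse.

**Corollary 3.3.** Let $m\ge3$. Fix a schedule as in (i) that does not depend on $N$ and has $\sum_k\alpha_k=\infty$. Then $\mathcal E_N\ge(\sum_{k<N}\alpha_k)^{-1/(m-1)-o(1)}$. In particular, $\alpha_k\propto(k+1)^{-2/3}$ needs at least $\epsilon^{-3(m-1)+o(1)}$ samples in the worst case.

This does not contradict Kumar et al. (2024), whose constants depend on the MDP and on the run.

The analysis has three components.

1. **Linearizing the actor.** After a change of variables and of clock, differences between actions grow linearly, up to an error term.
2. **Bounding the error.** The critic makes nearly the same error on nearly tied actions. What remains is a weighted sum of squared step sizes, with the largest weights at the start.
3. **Trapping the actor.** Large early steps give the wrong action a lead that the remaining steps cannot undo.

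## 4 Convergence Analysis

We use the following notation.

- $t_k=\sum_{j<k}\alpha_j$ and $\ell_k=1+t_k$ measure elapsed time.
- $D_k(s,a)=d^{\pi_k}(s)\pi_k(a|s)$ is the sampling probability.
- $Z_k(s)=\sum_ae^{\theta_k(s,a)}$, $h_k(s)=\alpha_kd^{\pi_k}(s)/Z_k(s)$ and $\tau_k(s)=\sum_{j<k}h_j(s)$ define a local clock at each state.
- $\mathbb E_k$ is the expectation given the first $k$ samples.

The clock is useful because
$$\alpha_kD_k(s,a)e^{-\theta_k(s,a)}=h_k(s)\qquad\text{for every action }a.\tag{2}$$
It resembles the continuous-time embedding of urns by Athreya and Karlin (1968). Exponentials of logits also serve as test functions in Baudry et al. (2025) and Lattimore (2026a).

For the upper bounds, let $\alpha_k$ be non-decreasing, with $\alpha_N:=\alpha_{N-1}$, and let $\beta_k=\kappa\alpha_k$. Put
$$\rho=\frac1\kappa,\qquad \zeta_k=\sqrt{\beta_k\log N},\qquad \omega_k=\Big(\frac{\ell_k}{\ell_N}\Big)^{1-2/m},\qquad \Sigma=\Big(\alpha_N+\sum_{k<N}\frac{\alpha_k^2}{\omega_k^2}\Big)\log N.$$
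**In Lemmas 4.1–4.3 and Appendices A–C, $\kappa$ is large enough, and $\Sigma$ is then small enough in terms of $\kappa$.** The constants $c,C$ in the lemmas do not depend on $\kappa$. In particular, we assume $e^{2H\rho}\le9/8$ and $\zeta_k\le\sqrt{\kappa\Sigma}\le1$.

Let $z_k=Q_k-Q^*$ and $u_k=\exp(-\theta_k-\rho z_k)$. In the sum $\theta_k+\rho z_k$, the term $Q_k(s,a)$ cancels between the two updates. This is in the spirit of the decoupling transformations of Konda and Tsitsiklis (2004). When the state is fixed, we omit it and write $*$ for $a^*(s)$. Define
$$g_k(a)=R(s,a)+\gamma P(\cdot|s,a)^\top v_k-v_k(s),\qquad I_k(a)=\sum_{j<k}h_je^{-\rho z_j(a)}\big(g_j(*)-g_j(a)\big).$$

**Lemma 4.1 (Actor Recursion).** We have
$$|g_k(*)-g_k(a)-\Delta(a)|\le K\Delta(a)\|v_k-V^*\|.\tag{3}$$
Write $u_k(a)-u_k(*)=I_k(a)+X_k(a)$, and let $M_k(a)$ be the martingale part of the left side, with $M_0(a)=0$. Then
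$$|X_k(a)|\le C\rho\Delta(a)+|M_k(a)|+C\sum_{j<k}h_j\Big(\rho\,|z_j(a)-z_j(*)|\,\|v_j-V^*\|+\alpha_j\Big).$$

The signal $I_k(a)$ is approximately $\Delta(a)\tau_k$. We will prove by induction that the error satisfies, at every state and for every $a\ne*$,
$$|X_k(a)|\le\tfrac18\Delta(a)(1+\tau_k)+\tfrac12\omega_ku_k(a).\tag{$B_k$}$$

To describe the consequences, define the deterministic profile
$$U_k(a)=(1+\Delta(a)t_k)\prod_b(1+\Delta(b)t_k)^{-1/m}.$$
For $a\ne*$, the factor $b=*$ equals one, and the factor $b=a$ is outweighed by the prefactor. Only $m-2$ decreasing factors remain. Since $(1+2Ht)/(1+\Delta(b)t)$ is non-decreasing in $t$, we get
$$\omega_jU_j(a)\le C\omega_kU_k(a)\qquad(j\le k,\ a\ne*).\tag{4}$$
This is the source of the exponent $1-2/m$.

The next two lemmas hold on an event $\mathcal G$ of probability at least $1-1/(2N)$, defined in Lemma A.1.

**Lemma 4.2 (Policy Profile).** On $\mathcal G$, suppose that $(B_j)$ holds for all $j\le k$. Then for all $j\le k$ and all states and actions,
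$$u_j(a)\asymp U_j(a),\qquad\pi_j(a)\asymp\frac1{1+\Delta(a)t_j},\qquad h_j\asymp\alpha_jU_j(*),\qquad1+\tau_j\le C\ell_jU_j(*).$$

Exploration thus fades no faster than $1/\ell_j$. This is enough for the critic when $\kappa$ is a large constant.

**Lemma 4.3 (Critic Recursion).** Under the same hypotheses, for $j\le k$,
$$\|v_j-V^*\|\le C\Big(\frac1{\ell_j}+\zeta_j\Big),\qquad|z_j(a)-z_j(*)|\le C\Big(\Delta(a)+\frac{\omega_j}{\ell_j}+\zeta_j\Big).$$

Early in the run, each critic error can be of order one. The second bound says that their difference is nevertheless small for nearly tied actions. Substituting it into Lemma 4.1 closes the induction.

**Proposition 4.4 (Noise Budget).** Let $\alpha_k$ be non-decreasing and $\beta_k=\kappa\alpha_k$, with $\kappa\ge\kappa_0$. If $\Sigma$ is below a constant that depends on $\kappa$, then in every MDP of $\mathcal M_K$, with probability at least $1-1/N$,
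$$J^*-J^{\pi_k}\le C/\ell_k\qquad\text{for all }k\le N.$$

Designing a schedule now means maximizing $\sum_k\alpha_k$ subject to a bound on $\sum_k\alpha_k^2/\omega_k^2$. Since $\omega_k$ grows, late steps are cheaper than early ones. The last lemma shows that the high price of early steps is real.

**Lemma 4.5 (Trap).** Let $m\ge3$, and take a schedule as in Theorem 3.2(i) with $t_N\ge6$. Put $k_1=\min\{k:t_k\ge3\}$ and $\sigma=\sqrt{\alpha_{k_1}}$. If
$$0<\epsilon\le c\sigma\qquad\text{and}\qquad t_N\le c\,\sigma^m\epsilon^{1-m}e^{-C\sigma\sqrt{\log(1/\epsilon)}},$$
then $\mathcal E_N\ge c\epsilon$.

## 5 Discussion

Among non-increasing schedules, the exponents of Kumar et al. (2024) are the true ones in the limit of many actions. Small steps make too little progress, and large steps commit to the wrong action. A warm-up avoids both failures and closes the gap to $\epsilon^{-2}$ without momentum, replay or forced exploration.

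**What is left open?** The lower bounds apply to every class that contains $\mathcal M_0$, but we claim no upper bound outside the classes $\mathcal M_K$. We have determined the dependence on $\epsilon$ only, up to logarithms. Our constants, including $\kappa_0$, depend on a burn-in time that can be very long (compare Li et al., 2021). The optimal schedules use the budget $N$, and we have not treated data-dependent step sizes, slow critics or Markovian samples.

## A Supporting Results

### A.1 Noise

Regard $D_k$ as a diagonal matrix, and let $P_\pi$ be the transition matrix on state-action pairs. Define a noiseless critic, driven by the actual policies, by $\bar Q_0=0$ and
$$\bar Q_{k+1}=\bar Q_k+\beta_kD_k(R+\gamma P_{\pi_k}\bar Q_k-\bar Q_k).$$
Put $\bar z_k=\bar Q_k-Q^*$, $\bar v_k(s)=\sum_a\pi_k(a|s)\bar Q_k(s,a)$ and $\Lambda_k=\max_s\sum_a\pi_k(a|s)\Delta(s,a)$. Then
$$\bar z_{k+1}=(I-\beta_kD_k)\bar z_k+\beta_kD_ky_k,\qquad y_k(s,a)=\gamma P(\cdot|s,a)^\top(\bar v_k-V^*),\tag{5}$$
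and $\|\bar v_k-V^*\|\le\|\bar z_k\|+\Lambda_k$.

**Lemma A.1.** There is an event $\mathcal G$ of probability at least $1-1/(2N)$ on which, for all $k\le N$:

- $\|Q_k-\bar Q_k\|\le C\zeta_k$;
- the martingale part of $\theta_k$ has norm at most $C\sqrt\Sigma$;
- $|\sum_a\theta_k(s,a)|\le1$ and $Z_k(s)\ge1$ for all $s$.

*Proof.* The second claim follows from Azuma's inequality and a union bound. The sum $\sum_a\theta_k(s,a)$ has zero drift, so its absolute value is at most $C\sqrt\Sigma\le1$. The AM–GM inequality then gives $Z_k\ge me^{-1/m}\ge1$.

For the first claim we split off the noise as in Tsitsiklis (1994). Let $n_k=Q_{k+1}-\mathbb E_kQ_{k+1}$, $W_0=0$ and $W_{k+1}=(I-\beta_kD_k)W_k+n_k$. Fix $k$ and a coordinate. For $j<k$ we have $|n_j|\le C\beta_k$ and $\mathbb E_jn_j^2\le C\beta_k\beta_jD_j$. With $x=c\zeta_k/\beta_k$, it follows that
$$\mathbb E_j\exp\big(x(n_j-\zeta_k\beta_jD_j)\big)\le1.$$
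Since $x\zeta_k=c\log N$, Markov's inequality and a union bound give, with probability at least $1-1/(8N)$,
$$\sum_{j=i}^{k-1}(n_j-\zeta_k\beta_jD_j)\le C\zeta_k$$
for all coordinates and all $i\le k\le N$. If $W_k>\zeta_k$, let $i-1$ be the last earlier index with $W_{i-1}\le\zeta_k$. Then
$$W_k=W_i+\sum_{j=i}^{k-1}(n_j-\beta_jD_jW_j)\le\zeta_k+C\beta_k+C\zeta_k\le C\zeta_k.$$
The same argument applies to $-W$.

Finally, $O_k=Q_k-\bar Q_k-W_k$ satisfies $O_{k+1}=(I-\beta_kD_k)O_k+\gamma\beta_kD_kP_{\pi_k}(O_k+W_k)$. By induction, $\|O_k\|\le\gamma H\max_{j\le k}\|W_j\|\le C\zeta_k$. ∎

### A.2 Tracking

**Lemma A.2.** Let $\gamma'\in[0,1)$, $B=2/(1-\gamma')$, and let $f_k$ be non-decreasing with $\|x_0\|\le Bf_0$. Suppose that each coordinate satisfies
$$|x_{k+1}(i)|\le(1-p_k(i))\|x_k\|+p_k(i)\big(\gamma'\|x_k\|+f_k/\ell_k\big),\qquad B\alpha_k/\ell_k\le p_k(i)\le1.$$
Then $\|x_k\|\le Bf_k/\ell_k$.

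*Proof.* Since $\gamma'B+1=B-1$, induction gives
$$|x_{k+1}(i)|\le(B-p_k(i))\frac{f_k}{\ell_k}\le\frac{Bf_k}{\ell_k}\Big(1-\frac{\alpha_k}{\ell_k}\Big)\le\frac{Bf_{k+1}}{\ell_{k+1}}.\qquad∎$$

### A.3 Burn-in

**Lemma A.3.** Let $\xi=1/(200mH(K+1))$. There is a constant $t_*\ge1$, independent of $\kappa$, with the following property. If $t_N\ge t_*$ and $k_*=\min\{k:t_k\ge t_*\}$, then on $\mathcal G$, at every state,
$$\tau_{k_*}\ge1/\xi,\qquad\|\bar z_{k_*}\|\le\xi,\qquad\sum_{j<k_*}h_j\|v_j-V^*\|\le\xi\tau_{k_*}.$$

*Proof.* **The exact flow.** Consider $\dot\theta=F(\theta)$ with $\theta(0)=0$, where $F(\theta)(s,a)=d^\pi(s)\pi(a|s)A^\pi(s,a)$ and $\pi=\pi_\theta$. Give each state the clock $\dot\tau=d^\pi(s)/Z(s)$.

We use two standard facts (Agarwal et al., 2021). First, $\sum_a\theta(s,a)=0$ at all times. Second, every $V^\pi(s)$ is non-decreasing, because each of its partial derivatives is a non-negative multiple of the corresponding coordinate of $F$.

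The variables $x(a)=e^{-\theta(s,a)}$ satisfy $dx(a)/d\tau=-A^\pi(s,a)$ and $\prod_ax(a)=1$. Hence $x(a)\le1+2H\tau$ and $m\le Z\le m(1+2H\tau)^{m-1}$. This gives
$$\tau\le t\le C(1+\tau)^m.\tag{6}$$

Let $G(t)=\|V^*-V^{\pi_{\theta(t)}}\|$, and suppose that $G(t')\ge\delta$. At any later time at which $V^*(s)-V^\pi(s)>\frac{1+\gamma}2G(t')$, we have
$$A^\pi(s,*)\ge V^*(s)-V^\pi(s)-\gamma G(t')\ge\tfrac{1-\gamma}2\delta.$$
The variable $x(*)$ is positive, and it is at most $1+2Ht'$ at time $t'$. So this situation lasts for a bounded amount of $\tau$, and by (6) for a bounded amount of $t$. The bounds depend on $t'$ and $\delta$ but not on the MDP. Iterating shows that $G(t)\to0$ uniformly over MDPs.

By (6), $\tau\to\infty$ uniformly as well. Also $\int_0^tG\,d\tau\le2Ht'+G(t')\tau(t)$ for every $t'\le t$. We can therefore choose $t_*$ so that, for all $t\ge t_*$ and all states,
$$\tau(t)\ge2/\xi,\qquad G(t)\le\xi/2,\qquad\int_0^tG\,d\tau\le\xi\tau(t)/2.\tag{7}$$

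**The algorithm.** For $k\le k_*$ we have $\|\theta_k\|\le2H(t_*+1)$, so $D_k\ge c$. The error $\chi_k=\|\bar Q_k-Q^{\pi_k}\|$ then satisfies $\chi_{k+1}\le(1-c\kappa\alpha_k)\chi_k+C\alpha_k$. Consequently,
$$\chi_{k_*}\le Ce^{-c\kappa}+C\rho,\qquad\sum_{k<k_*}\alpha_k\chi_k\le C\rho.$$
Let $\delta'=\rho+\sqrt{\kappa\Sigma}$. On $\mathcal G$ we obtain $\|\theta_k-\sum_{j<k}\alpha_jF(\theta_j)\|\le C\delta'$ for $k\le k_*$. Since $F$ is bounded and Lipschitz, Gronwall's inequality gives $\|\theta_k-\theta(t_k)\|\le C\delta'$.

It follows that $\tau_{k_*}$ and $\sum_{j<k_*}h_j\|v_j-V^*\|$ are within $C\delta'$ of their counterparts in (7), and that $\|\bar z_{k_*}\|\le G(t_{k_*})+C\delta'$. Taking $\delta'$ small proves the lemma. ∎

## B Deriving Recursions

### B.1 Actor recursion

*Proof of Lemma 4.1.* The Bellman equation gives
$$g_k(a)=-\Delta(a)+\gamma P(\cdot|s,a)^\top(v_k-V^*)-(v_k-V^*)(s).$$
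With Assumption 3.1, this yields (3). It also yields $|g_k(*)|\le2\|v_k-V^*\|$.

When $(s,a)$ is sampled, $(\theta+\rho z)(s,a)$ changes by $\alpha_k[r+\gamma Q_k(s',a')-v_k(s)]$. This change is at most $2H\alpha_k$ in absolute value, and its conditional mean is $\alpha_kg_k(a)$. By (2),
$$\mathbb E_ku_{k+1}(a)-u_k(a)=-h_ke^{-\rho z_k(a)}\big(g_k(a)+O(\alpha_k)\big).$$
Subtract the same identity for $*$, and then subtract the increment of $I_k(a)$. The drift of $X_k(a)$ is
$$h_k\big(e^{-\rho z_k(*)}-e^{-\rho z_k(a)}\big)g_k(*)+O(h_k\alpha_k).$$
Finally, $|X_0(a)|=|e^{\rho Q^*(a)}-e^{\rho Q^*(*)}|\le C\rho\Delta(a)$. Summing over time proves the lemma. ∎

### B.2 Policy profile

*Proof of Lemma 4.2.* We first show that, for $j\le k$,
$$u_j(a)\asymp u_j(*)+\Delta(a)\tau_j.\tag{8}$$
While $t_j\le t_*+1$, both sides are of order one. For $k_*\le j\le k$, we prove (8) by induction together with the following bounds at every state:
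$$\|\bar z_j\|\le6mH\xi,\qquad\sum_{i<j}h_i\|v_i-V^*\|\le13mH\xi\,\tau_j.\tag{9}$$
Lemma A.3 gives (9) at $j=k_*$.

Assume (9) at $j$. By (3), the choice of $\xi$ and $e^{2H\rho}\le9/8$, we have $|I_j(a)-\Delta(a)\tau_j|\le\Delta(a)\tau_j/4$. Together with $(B_j)$ and $\tau_j\ge1$, this gives
$$|u_j(a)-u_j(*)-\Delta(a)\tau_j|\le\tfrac12\Delta(a)\tau_j+\tfrac12u_j(a).$$
Hence (8) holds at $j$, with constants $1/3$ and $3$.

Since $Z_j\ge1$, we have $\pi_j(a)\le2/u_j(a)$. So $\pi_j(a)\Delta(a)\le6/\tau_j\le6\xi$, and $\Lambda_j\le6m\xi$. Now (5) gives $\|\bar z_{j+1}\|\le6mH\xi$. Moreover,
$$\|v_j-V^*\|\le\|\bar z_j\|+\Lambda_j+C\zeta_j\le13mH\xi.$$
This proves (9) at $j+1$ and completes the induction.

We next convert the local clock into elapsed time. Let $w(\tau)\in(0,1]$ solve $\prod_a(w+\Delta(a)\tau)=1$. This function is non-increasing. Since $\Delta(*)=0$, comparing the products at $\tau/2$ and $\tau$ gives $w(\tau/2)\le2^{m-1}w(\tau)$.

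On $\mathcal G$ we have $\prod_au_j(a)\asymp1$. By (8), $\prod_a(u_j(*)+\Delta(a)\tau_j)\asymp1$. Because $x^{-1}\prod_a(x+\Delta(a)\tau_j)$ is non-decreasing in $x$, this implies $u_j(*)\asymp w(\tau_j)$. Thus $Z_j\asymp1/w(\tau_j)$. Using also $Z_{i+1}\asymp Z_i$, we get
$$t_j\asymp\sum_{i<j}h_iZ_i\asymp\int_0^{\tau_j}\frac{dx}{w(x)}\asymp\frac{\tau_j}{w(\tau_j)}.$$

So (8) becomes $u_j(a)\asymp u_j(*)(1+\Delta(a)t_j)$. Taking the product over $a$ shows that $u_j(*)\asymp U_j(*)$, and the first three claims follow. The last follows from $\tau_j\asymp t_jU_j(*)$ and $U_j(*)\ge c/\ell_j$. ∎

### B.3 Critic recursion

*Proof of Lemma 4.3.* Lemma 4.2 gives $\Lambda_j\le C/\ell_j$ and $\beta_jD_j(s,a)\ge c\kappa\alpha_j/\ell_j$. For large $\kappa$, Lemma A.2 applies to (5) with $\gamma'=\gamma$ and constant $f$. Hence
$$\|\bar z_j\|+\|\bar v_j-V^*\|+\|y_j\|\le C/\ell_j.\tag{10}$$
With Lemma A.1, this proves the first claim.

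For the second, fix $a\ne*$ and put $\delta_j=\bar z_j(a)-\bar z_j(*)$ and $p_j=\beta_jD_j(*)$. By (5),
$$\delta_{j+1}=(1-p_j)\delta_j+p_j\Big[y_j(a)-y_j(*)+\Big(\frac{\pi_j(a)}{\pi_j(*)}-1\Big)\big(y_j(a)-\bar z_j(a)\big)\Big].$$
Assumption 3.1 and (10) give $|y_j(a)-y_j(*)|\le C\Delta(a)/\ell_j$.

By (3), $|I_j(a)|\le C\Delta(a)\tau_j$. Then $(B_j)$ and Lemma 4.2 give $|u_j(a)-u_j(*)|\le(C\Delta(a)\ell_j+\omega_j)u_j(a)$. Since
$$\frac{\pi_j(a)}{\pi_j(*)}=\frac{u_j(*)}{u_j(a)}\,e^{-\rho(z_j(a)-z_j(*))}$$
and $u_j(*)\le Cu_j(a)$, we obtain
$$\Big|\frac{\pi_j(a)}{\pi_j(*)}-1\Big|\le C(f_j+\rho|\delta_j|),\qquad f_j:=\Delta(a)\ell_j+\omega_j+\zeta_j.$$

The square bracket is therefore at most $\frac12|\delta_j|+Cf_j/\ell_j$ in absolute value. The sequence $f_j$ is non-decreasing, and $|\delta_0|=\Delta(a)\le f_0$. Lemma A.2 with $\gamma'=1/2$ gives $|\delta_j|\le Cf_j/\ell_j$. Adding the noise bound of Lemma A.1 finishes the proof. ∎

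## C Solving Recursions

*Proof of Proposition 4.4.* Let $C_*$ be a constant for which Lemma 4.2 gives $u_j(a)+u_j(*)\le C_*U_j(a)$. Modify $M(a)$ by deleting its $j$-th increment whenever this inequality fails. The result is a martingale whose increments are bounded by the deterministic numbers $C\alpha_jU_j(a)$.

Apply Azuma's inequality, a union bound and (4). With probability at least $1-1/(2N)$, for all states, all $a\ne*$ and all $k<N$, the modified martingale at time $k+1$ has absolute value at most
$$C\Big(\log N\sum_{j\le k}\alpha_j^2U_j(a)^2\Big)^{1/2}\le C\sqrt\Sigma\,\omega_kU_k(a).\tag{11}$$
We work on the intersection of this event with $\mathcal G$.

Lemma 4.1 gives $(B_0)$. Assume $(B_j)$ for all $j\le k$. Then no increment has been deleted, so (11) bounds $|M_{k+1}(a)|$. We have $2\zeta_j/\ell_j\le\omega_j/\ell_j^2+\zeta_j^2/\omega_j$ and $\rho\zeta_j^2=\alpha_j\log N$. Lemma 4.3 therefore gives
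$$\rho|z_j(a)-z_j(*)|\,\|v_j-V^*\|+\alpha_j\le C\rho\Delta(a)+C\omega_j\Big(\frac\rho{\ell_j^2}+\frac{\alpha_j\log N}{\omega_j^2}\Big).$$
By Lemma 4.2 and (4), $h_j\omega_j\le C\alpha_j\omega_kU_k(a)$. Also $\sum_j\alpha_j/\ell_j^2\le2$. Substituting into Lemma 4.1,
$$|X_{k+1}(a)|\le C\rho\Delta(a)(1+\tau_{k+1})+C(\rho+\sqrt\Sigma)\,\omega_kU_k(a).$$
Now $\omega_k\le\omega_{k+1}$ and $U_k(a)\asymp u_k(a)\asymp u_{k+1}(a)$. For small $\rho$ and $\Sigma$, this proves $(B_{k+1})$.

So Lemma 4.2 holds up to time $N$, and (1) gives $J^*-J^{\pi_k}\le H\Lambda_k\le C/\ell_k$. ∎

*Proof of the upper bounds in Theorem 3.2.* If $\Sigma$ is small enough, Proposition 4.4 gives $\mathcal E_N\le C/\ell_N+2H/N$. Both schedules have $\ell_N\ge T$ and $\alpha_N\log N\to0$.

For the constant schedule,
$$\sum_{k<N}\frac{\alpha_k^2}{\omega_k^2}\le C\,\frac TN\,T^{2-4/m}\int_0^T(1+t)^{-2+4/m}\,dt\le C\,\frac{T^p\log N}N.$$
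For the increasing schedule, $\ell_k=(1+\alpha_0)^k$, $\alpha_k=\alpha_0\ell_k$ and $\alpha_0\le C\log N/N$. Summing a geometric series,
$$\sum_{k<N}\frac{\alpha_k^2}{\omega_k^2}=\alpha_0^2\,T^{2-4/m}\sum_{k<N}\ell_k^{4/m}\le C\alpha_0T^2\le C\,\frac{T^2\log N}N.$$
In both cases, a small enough constant in the definition of $T$ makes $\Sigma$ as small as required. ∎

## D Lower Bounds

Fix two states $s_0\ne s_1$. Let every action in every state lead to $s_0$, and let all rewards outside $s_1$ be zero. Such an MDP belongs to $\mathcal M_0$. The critic stays zero outside $s_1$, and $s_1$ is sampled with probability $d=(1-\gamma)\mu(s_1)$. We omit $s_1$ from the notation.

### D.1 The trap

*Proof of Lemma 4.5.* Give the actions at $s_1$ the deterministic rewards $(\epsilon,0,-1,\dots,-1)$. The letter $b$ ranges over the bad actions $3,\dots,m$. Then $Q_k(1)\in[0,\epsilon]$, $Q_k(2)=0$ and $q_k(b):=-Q_k(b)\in[0,1]$.

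Put $\bar q_k=\sum_b\pi_k(b)q_k(b)$ and $A_k=Q_k-v_k$. We have $\|A_k\|\le2$ and
$$A_k(1)=\bar q_k+(1-\pi_k(1))Q_k(1)\ge0,\qquad A_k(2)=\bar q_k-\pi_k(1)Q_k(1).\tag{12}$$
So $\theta_k(1)\ge0$, $Z_k\ge1$ and $h_k\le\alpha_k\le1/\kappa_0\le1$.

Let $x_k=e^{-\theta_k}$. By (2),
$$\mathbb E_kx_{k+1}(a)-x_k(a)=\frac d{Z_k}\big(e^{-\alpha_kA_k(a)}-1\big),\qquad\operatorname{Var}_kx_{k+1}(a)\le C\alpha_kh_kx_k(a)A_k(a)^2.\tag{13}$$
The drift of $x_k(1)-x_k(2)$ is $(d/Z_k)e^{\alpha_kv_k}(e^{-\alpha_kQ_k(1)}-1)\ge-3\epsilon h_k$. If $M_k$ denotes its martingale part, then
$$x_k(1)-x_k(2)\ge M_k-3\epsilon\tau_k.\tag{14}$$
The constants in Steps 1 and 2 use only $\alpha_k\le\beta_k\le1$, so they do not depend on $\kappa_0$.

**Step 1: the wrong action takes the lead.** For $k\le k_1$ we have $t_k\le4$ and $\|\theta_k\|_1\le8$. Every action is therefore sampled with probability at least $c$. Let $\psi_k=\min\{1,\sum_{j<k}\beta_j\}$. Then $\|Q_k\|\le\psi_k$, and
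$$\mathbb E\,q_k(3)\ge1-\prod_{j<k}(1-c\beta_j)\ge c\psi_k.$$

The $k$-th increment of $M$ is at most $C\alpha_k\psi_k$ in absolute value. Sampling action 1 lowers $x(1)-x(2)$ by at least $c\alpha_kq_k(3)$, while sampling action 3 leaves it unchanged. So the increment has second moment at least $c\alpha_k^2\psi_k^2$.

With $\Psi=\sum_{k<k_1}\alpha_k^2\psi_k^2$, we obtain $\mathbb EM_{k_1}^2\asymp\Psi$. Azuma's inequality gives $\mathbb EM_{k_1}^4\le C\Psi^2$. By Hölder's inequality, $\mathbb E|M_{k_1}|\ge c\sqrt\Psi$, and the positive part has half this mean.

We have $\psi_k=1$ once $t_k\ge1$. The steps from that time until $k_1$ sum to at least $1$, and each is at least $\sigma^2$. Thus $\Psi\ge\sigma^2$. The Paley–Zygmund inequality now gives a constant $c_1$ with
$$\mathbb P(M_{k_1}\ge4c_1\sigma)\ge c.$$

**Step 2: it keeps the lead.** Put $\bar\tau=c_1\sigma/(6\epsilon)$. The hypothesis $\epsilon\le c\sigma$ lets us assume that $\bar\tau$ exceeds any given constant, and in particular that $\bar\tau\ge16$. Let $n$ be the first $k\ge k_1$ at which $k=N$, or $\tau_k\ge\bar\tau$, or $M_k<2c_1\sigma$. Then $\tau_n\le2\bar\tau$. For $k_1\le k<n$, (14) gives
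$$x_k(2)+c_1\sigma\le x_k(1)\le1.\tag{15}$$

At these times $\pi_k(1)\le1/2$, so $|A_k(2)|\le A_k(1)$ by (12). Since $\alpha_k\le\sigma^2$, (13) gives
$$\operatorname{Var}_kM_{k+1}\le C\sigma^2h_kA_k(1)\le C\sigma^2\,\mathbb E_k[x_k(1)-x_{k+1}(1)].$$
The sum telescopes, so $\mathbb E_{k_1}(M_n-M_{k_1})^2\le C\sigma^2$. By Cantelli's inequality, $M_n-M_{k_1}\ge-2c_1\sigma$ has conditional probability at least $c$. Together with Step 1,
$$\mathbb P(M_n\ge2c_1\sigma)\ge p_0\tag{16}$$
for a constant $p_0>0$ that does not depend on $\kappa_0$.

**Step 3: the bad logits fall.** Fix $b$, and let $\nu_k$ be the sum of $\alpha_j$ over the times $j<k$ at which $(s_1,b)$ was sampled. Then $1-q_k(b)\le e^{-\kappa_0\nu_k}$ and $x_k(b)\le e^{2\nu_k}$. Also $\sum_k(\nu_{k+1}-\nu_k)e^{-\nu_k}\le e$. For $\kappa_0\ge3$, using (2), we obtain
$$\mathbb E\sum_k\alpha_kd\,\pi_k(b)(1-q_k(b))\le e,\qquad\mathbb E\sum_kh_k(1-q_k(b))\le e.\tag{17}$$

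By (13), the drift of $x_k(b)-x_k(2)$ is at least $h_kq_k(b)/3$. If $M^b$ is its martingale part, then
$$x_k(b)\ge\frac{\tau_k}3-\frac13\sum_{j<k}h_j(1-q_j(b))+M_k^b.$$

For every action, (13) gives $\mathbb E_kx_{k+1}(a)\le x_k(a)+Ch_k$. Hence $\mathbb Ex_n(a)\le C\bar\tau$. Since $\tau_{k+1}$ is known at time $k$, we also have, for $k<n$,
$$\mathbb E_k\big[(2\bar\tau-\tau_{k+1})x_{k+1}(a)\big]\le(2\bar\tau-\tau_k)x_k(a)-h_kx_k(a)+C\bar\tau h_k.$$
Summing gives $\mathbb E\sum_{k<n}h_kx_k(a)\le C\bar\tau^2$. By (13), $\mathbb E(M_n^b)^2\le C\bar\tau^2/\kappa_0$.

Apply Doob's inequality to $M^b$ and Markov's inequality to (17). Except with probability $C/\kappa_0+C/\bar\tau$,
$$x_k(b)\ge\bar\tau/12\qquad\text{for all }b\text{ and all }k\le n\text{ with }\tau_k\ge\bar\tau/2.\tag{18}$$
We take $\kappa_0$ and $\bar\tau$ large enough that this probability is at most $p_0/4$.

**Step 4: the sum of the logits is nearly conserved.** The sum $Y_k=\sum_a\theta_k(a)$ is a martingale. Its increments have conditional variance $\alpha_k^2d\operatorname{Var}_{a\sim\pi_k}Q_k(a)$.

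Let $\Pi_k=\sum_b\pi_k(b)$, so that $\Pi_k-\bar q_k=\sum_b\pi_k(b)(1-q_k(b))$. Decompose
$$Q_k=-\mathbf 1_{\{3,\dots,m\}}+Q_k(1)\mathbf 1_{\{1\}}+\sum_b(1-q_k(b))\mathbf 1_{\{b\}}.$$
Using (12) for the middle term,
$$\operatorname{Var}_{\pi_k}Q_k\le3\big[\Pi_k(1-\Pi_k)+\pi_k(1)A_k(1)+\Pi_k-\bar q_k\big].$$
Since $v_k\ge-\bar q_k$, we also have
$$-\sum_b\pi_k(b)A_k(b)\ge\bar q_k(1-\Pi_k)\ge\Pi_k(1-\Pi_k)-(\Pi_k-\bar q_k).$$
With $\Theta_k=\theta_k(1)-\sum_b\theta_k(b)$, these two inequalities give
$$\alpha_kd\operatorname{Var}_{\pi_k}Q_k\le3\,\mathbb E_k[\Theta_{k+1}-\Theta_k]+6\alpha_kd\,(\Pi_k-\bar q_k).$$

Sum this over $k_1\le k<n$ and take expectations. We have $|\Theta_{k_1}|\le8$, and (15) gives $\theta_n(1)\le\log(C/\sigma)$. Jensen's inequality gives $-\mathbb E\theta_n(b)\le\log(C\bar\tau)$. The last term is bounded by (17). Since $\alpha_k\le\sigma^2$ and $\epsilon\le c\sigma\le c$, we conclude that
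$$\mathbb E(Y_n-Y_{k_1})^2\le C\sigma^2\log(1/\epsilon).$$
By Doob's inequality, except with probability $p_0/4$,
$$Y_k\ge-8-C\sigma\sqrt{\log(1/\epsilon)}\qquad\text{for all }k\le n.\tag{19}$$

**Step 5: time runs out.** With probability at least $p_0/2$, the events in (16), (18) and (19) all hold. Work on their intersection, and suppose that $\tau_n\ge\bar\tau$. Every $k<n$ with $\tau_k\ge\bar\tau/2$ exceeds $k_1$, and so satisfies
$$Z_k\ge e^{\theta_k(2)}=e^{Y_k}x_k(1)\prod_bx_k(b)\ge c\,\sigma\bar\tau^{m-2}e^{-C\sigma\sqrt{\log(1/\epsilon)}}.$$
The corresponding $h_k$ sum to at least $\bar\tau/2-1$. Since $\alpha_k\ge h_kZ_k$,
$$t_N\ge c\,\sigma\bar\tau^{m-1}e^{-C\sigma\sqrt{\log(1/\epsilon)}}\ge c'\sigma^m\epsilon^{1-m}e^{-C\sigma\sqrt{\log(1/\epsilon)}}.$$
This contradicts the hypothesis of the lemma when its constant $c$ is smaller than $c'$.

Hence $n=N$, and (14) gives $x_N(1)>x_N(2)$. So $\pi_N(1)<1/2$, and $J^*-J^{\pi_N}\ge\mu(s_1)\epsilon/2$ with probability at least $p_0/2$. ∎

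### D.2 From the trap to the rates

*Proof of the lower bounds in Theorem 3.2.* First consider an arbitrary algorithm. Let action 1 at $s_1$ pay $\pm1$ with mean either $\epsilon$ or $-\epsilon$, and let the other actions pay zero. The two laws of $N$ samples have relative entropy at most $CN\epsilon^2$. For $\epsilon=c/\sqrt N$, their total variation distance is at most $1/2$ by Pinsker's inequality. The losses in the two MDPs are $\mu(s_1)\epsilon(1-\pi_N(1))$ and $\mu(s_1)\epsilon\pi_N(1)$, so their expectations sum to at least $\mu(s_1)\epsilon/2$. This proves the last claim in (iii), and it proves (i) for $m\le4$.

Now let $m\ge5$, so that $p=3-4/m$. Put $\epsilon=c_2N^{-1/p}$ for a small constant $c_2$.

Suppose that $t_N\le1/\epsilon$. Use the deterministic rewards $(\epsilon,0,\dots,0)$. All estimated advantages are at most $\epsilon$ in absolute value, so $\|\theta_N\|\le1$. The loss is then at least $c\epsilon$.

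Suppose instead that $t_N>1/\epsilon$, which is at least $8$ for large $N$. Monotonicity gives $t_N\le4+N\sigma^2$. Hence
$$t_N\le2N\sigma^2,\qquad\sigma^2\ge\frac1{2N\epsilon}.$$
Since $p<3$, we have $\sigma/\epsilon\ge(2N\epsilon^3)^{-1/2}\to\infty$. So Lemma 4.5 applies provided that
$$2N\le c\,\sigma^{m-2}\epsilon^{1-m}e^{-C\sigma\sqrt{\log(1/\epsilon)}}.\tag{20}$$

If $\sigma^2\log(1/\epsilon)\le1$, the right side of (20) is at least
$$c\,(N\epsilon)^{-(m-2)/2}\epsilon^{1-m}=c\,N(N\epsilon^p)^{-m/2}=c\,c_2^{-pm/2}N,$$
which exceeds $2N$ when $c_2$ is small. Otherwise $1/\log(1/\epsilon)<\sigma^2\le1$, and the right side is at least $\epsilon^{1-m+o(1)}$. This exceeds $2N$ for large $N$, because $m-1>p$. In all cases $\mathcal E_N\ge c\epsilon$, which proves (i). ∎

*Proof of Corollary 3.3.* Here $\sigma>0$ does not depend on $N$. For any $\delta>0$, the choice $\epsilon=t_N^{-1/(m-1)-\delta}$ satisfies the hypotheses of Lemma 4.5 for all large $N$. For the schedule $(k+1)^{-2/3}$, $t_N$ is of order $N^{1/3}$. ∎
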